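\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{application}{Application}
\newtheorem{implication}{Implication}
\setlist[enumerate]{label=\textup{(\alph*)}}

\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\St}{\mathcal{S}_p}
\newcommand{\KSD}{\mathrm{KSD}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tp}{\tilde p}
\newcommand{\eps}{\epsilon}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\adj}{adj}

\title{Metrizing Convergence to Every Tame Target\\ with Kernel Stein Discrepancies}
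\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel Stein discrepancies (KSDs) compare a distribution with a target $\P$ that is known only up to normalization. Ideally a KSD tends to zero exactly when the distributions converge to $\P$, but existing guarantees of this kind require dissipativity and growth conditions that many posteriors violate. We show that these conditions are unnecessary when the target is given by a formula. For every family of positive $C^1$ densities on $\R^d$ whose unnormalized form is definable in the o-minimal structure $\R_{\mathrm{an},\exp}$, we construct one definable family of Langevin KSDs, with bounded Stein kernels, that metrizes weak convergence to each member. Nothing is assumed about tails, modes, or the growth of the score. A variant metrizes $q$-Wasserstein convergence whenever $q$-th moments exist. The key step is to solve Stein's equation in closed form, to any prescribed uniform accuracy, simultaneously over the whole family. We also show that, for targets with regular scores and finite moments, a kernel of prescribed growth can control convergence exactly when a weighted Cheeger inequality holds, and that definable targets always satisfy it. Finally, we prove that no finite-variance local recipe controls convergence for all smooth sub-Gaussian targets.
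\end{abstract}

\section{Introduction}

Kernel Stein discrepancies (KSDs) measure how far a probability measure $\Q$ lies from a target $\P$ whose density $p$ is known only up to a constant. They are used to test goodness of fit \citep{chwialkowski16,liu16}, to compare samplers \citep{gorham17}, to build and compress particle approximations \citep{chen18,riabiz22}, and to fit unnormalized models \citep{barp19}. A KSD is most informative when it \emph{metrizes $\P$-convergence}, meaning that $\KSD(\Q_n)\to0$ if and only if $\Q_n\to\P$ weakly. One implication excludes false reports of convergence, and the other excludes false alarms.

\citet[Thm.~12]{barp24} constructed the first KSDs with this property. Their theorem, which is also the one presented in the recent monograph of \citet[Thm.~4.12]{liu26}, requires the score $s_p=\nabla\log p$ to be dissipative and to have matching growth:
\[
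-s_p(x)\cdot x\ge r_1\|x\|^{2u}-r_2
\quad\text{and}\quad
\|s_p(x)\|=O(\|x\|^{2u-1})
\quad\text{for some } u>1/2 .
\]
\citet{kanagawa22} reached Wasserstein convergence and some heavy-tailed targets by assuming instead that a suitable diffusion has a dissipative drift of linear growth. The one-sided guarantees for standard kernels also rest on dissipativity \citep{gorham17,chen18,huggins18}. However, samplers most need checking on targets with difficult geometry. The scores of the funnel of \citet{neal03} and of the Rosenbrock banana are not dissipative, and even $p\propto\exp(-x_1^2-x_2^4)$ violates the matching growth condition.

In this article we replace these analytic hypotheses by a single structural one. We ask that the model be \emph{tame} (Definition~\ref{def:model}), which holds in particular when the unnormalized density is built from $x$ and the data by arithmetic, powers, $\exp$, $\log$, and case distinctions. Our main results are the following.
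\begin{itemize}
\item \textbf{Solving Stein's equation in closed form:} Theorem~\ref{thm:stein} shows that, in a tame model, Stein's equation has a tame solution up to any prescribed error, uniformly in $x$ and in the model parameters. Stein's identity holds exactly for this solution.
\item \textbf{Metrizing $\P$-convergence for every tame model:} Theorem~\ref{thm:metrize}, our central result, provides tame KSDs that metrize weak or Wasserstein convergence with no dissipativity, growth, or tail assumption. These KSDs can also be made to detect errors in mode weights, however far apart the modes lie.
\item \textbf{Metrizing $\P$-convergence by linear algebra:} For rational scores, Theorem~\ref{thm:rational} obtains an elementary metrizing kernel from one finite linear system.
\item \textbf{Characterizing convergence control:} Theorem~\ref{thm:cheeger} shows that a weighted Cheeger inequality is necessary and sufficient for convergence control by kernels of prescribed growth. Whenever any such kernel works, a tilted Mat\'ern kernel works at a polynomial rate.
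\item \textbf{Controlling $\P$-convergence with one explicit kernel:} Theorem~\ref{thm:modes} verifies that inequality when the tilted target has no modes at infinity. This covers all tame targets with regular scores and finite moments, including the funnel, for which every bounded base kernel fails.
\item \textbf{Failure of local recipes:} Theorem~\ref{thm:local} exhibits a smooth sub-Gaussian target with Lipschitz score that defeats every finite-variance recipe based on local evaluations of the unnormalized density.
\end{itemize}
Theorems~\ref{thm:stein}--\ref{thm:rational} establish that finite formulas exist, but those formulas may be very large. The kernel in Theorems~\ref{thm:cheeger} and~\ref{thm:modes} costs no more to evaluate than a standard one. We draw out the consequences for assessing samplers and for goodness-of-fit testing in Applications~\ref{app:quality} and~\ref{app:gof}.

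\paragraph{Notation}
We write $\Q h$ for $\int h\dd\Q$, $\|\cdot\|$ for the Euclidean and operator norms, and $DG$ for the Jacobian matrix of a map $G$. The spaces $C_c^1$ and $C_0$ consist of the compactly supported $C^1$ functions and of the continuous functions vanishing at infinity. Every target has a positive $C^1$ density $p$ on $\R^d$, and $\tp$ denotes a positive multiple of $p$. The positive constants $c$ and $C$ may change from line to line.

\section{Kernel Stein Discrepancies and Tame Models}

\subsection{Kernel Stein discrepancies}
We follow the conventions of \citet{barp24}. The Langevin Stein operator is
\[
\St v=\frac{\nabla\cdot(\tp\,v)}{\tp}=s_p\cdot v+\nabla\cdot v .
\]
Let $K$ be a matrix-valued \emph{base kernel} with reproducing kernel Hilbert space (RKHS) $\H_K$. We call $K$ \emph{admissible} for $\P$ if each $v\in\H_K$ is $C^1$ and satisfies $\St v\in L^1(\P)$ and $\P\St v=0$. In that case we set, for every probability measure $\Q$,
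\begin{equation}\label{eq:ksd}
\KSD_K(\Q)=\sup\{|\Q\St v| : \|v\|_{K}\le1,\ (\St v)_+\in L^1(\Q)\}\in[0,\infty].
\end{equation}
The space $\St\H_K$ is the RKHS of the \emph{Stein kernel} $k_p$, obtained by applying $\St$ to both arguments of $K$. If $k_p$ is bounded, then $\KSD_K(\Q)^2=\iint k_p\dd\Q\dd\Q$. A kernel is admissible as soon as each $v\in\H_K$ is $C^1$ with $\|v\|$ and $\St v$ in $L^1(\P)$. For these three facts see \citet[Thm.~1, Cor.~1, Prop.~3]{barp24}.

\begin{definition}[$g$-convergence]
Let $g\ge1$ be continuous with $\P g<\infty$. A sequence $(\Q_n)_n$ \emph{$g$-converges} to $\P$ if $\Q_n\to\P$ weakly and $\Q_ng\to\P g$. An admissible $K$ \emph{controls} $g$-convergence if $\KSD_K(\Q_n)\to0$ implies $g$-convergence, and \emph{metrizes} it if the two are equivalent.
\end{definition}
The weight $g=1$ gives weak convergence, and $g=1+\|x\|^q$ gives $q$-Wasserstein convergence.

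\subsection{Tame models}
An \emph{o-minimal structure} is a collection of subsets of the spaces $\R^n$ that contains the semialgebraic sets, is closed under Boolean operations, products, and projections, and whose subsets of $\R$ are finite unions of points and intervals \citep{dries98}. A function belongs to the structure if its graph does. The structure is \emph{polynomially bounded} if each of its functions $\R\to\R$ grows at most polynomially at infinity.

Throughout, we fix a polynomially bounded o-minimal structure $\Rc_0$ containing $\exp|_{[0,1]}$ and let $\Rc$ be the structure generated by $\Rc_0$ and $\exp$. It is again o-minimal \citep{dries00}, and we call its sets and functions \emph{tame}. The standard choice generates $\Rc_0$ by the analytic functions on compact cubes, so that $\Rc=\R_{\mathrm{an},\exp}$ \citep{dries94}. A larger choice also makes the Gamma function on $(0,\infty)$ tame \citep{dries00}. Tameness has long served as a substitute for convexity in optimization \citep{kurdyka98}, and here it will substitute for dissipativity.

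\begin{definition}[Tame model]\label{def:model}
A \emph{tame model} is a tame function $(\theta,x)\mapsto\tp_\theta(x)$ on $\Theta\times\R^d$ such that each $\tp_\theta$ is positive, $C^1$, and integrable. We write $\P_\theta$ for the normalized measure. A family of functions indexed by $\theta$ is \emph{tame} if it is tame jointly in $\theta$ and its arguments. A \emph{tame weight} is a tame family of continuous functions $g_\theta\ge1$ with $\P_\theta g_\theta<\infty$.
\end{definition}

In Bayesian inference, $x$ is the unknown and $\theta$ collects the data and hyperparameters. With the usual smooth priors and unconstrained coordinates, the proper posteriors of linear, logistic, Poisson, and Student's $t$ regressions are tame. So are those of their hierarchical versions, of finite mixtures, and of neural networks with $\tanh$ or softplus activations.

\begin{remark}[The meaning of closed form]
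A tame function is piecewise a finite composition of $\exp$, $\log$, and functions of $\Rc_0$, some of which may be defined implicitly. We use ``closed form'' in this sense. Integration is not a permitted operation: already the Gaussian distribution function lies outside $\R_{\mathrm{an},\exp}$ \citep{dries97b}. Since one formula with finitely many constants must serve every $\theta$, it cannot simply store the normalizing constants or expectations of the targets.
\end{remark}

\section{Conditions for Metrizing Convergence}

\subsection{Solving Stein's equation in closed form}
The classical solutions of Stein's equation $\St v=f-\P f$ involve integrals under $\P$. Our first result, proved in Appendix~\ref{sec:proof-stein}, removes the integrals at the price of an arbitrarily small error.

\begin{theorem}[Closed-form solutions of Stein's equation]\label{thm:stein}
Consider a tame model, a tame weight $g_\theta$, and a tame family of continuous functions with $|f_\theta|\le g_\theta$. For every $\eps>0$ there is a tame family of $C^1$ vector fields $v_\theta$ such that $\P_\theta\mathcal S_{p_\theta}v_\theta=0$ and
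\[
\big|\mathcal S_{p_\theta}v_\theta(x)-\big(f_\theta(x)-\P_\theta f_\theta\big)\big|
\le\eps\,\big(g_\theta(x)+\P_\theta g_\theta\big)
\quad\text{for all }\theta\in\Theta,\ x\in\R^d .
\]
\end{theorem}

The proof covers $\R^d$ by finitely many tame charts, in each of which the target is uniform up to a constant factor. These charts are approximate versions of the triangular maps of \citet{rosenblatt52} and \citet{knothe57}, with the asymptotic integration of \citet{rosenlicht83} in place of true integration. Inside a chart, the divergence equation can be solved explicitly. We patch these solutions to account for a fixed fraction of the density at \emph{every} point and then iterate on the remainder. Earlier work on integration in o-minimal structures includes exact formulas for subanalytic integrands \citep{cluckers11} and approximations of volumes \citep{karpinski97}. A KSD needs more than the value of an integral, since the vector field must be globally $C^1$, the mean must be exactly zero, and the error bound must hold out to infinity.

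\subsection{Metrizing $\P$-convergence for every tame model}
\citet{barp24} showed that a suitably tilted characteristic kernel controls the convergence of tight sequences, and they enforced tightness with a sequence of Stein functions that dominate indicators. The following variant of their strategy, proved in Appendix~\ref{sec:proof-metrize}, needs only one additional Stein function.

\begin{lemma}[One Stein function suffices]\label{lem:one}
Let $g\ge1$ be continuous with $\P g<\infty$. Suppose $v$ is a $C^1$ vector field such that $h=\St v$ satisfies $\P h=0$ and $cg\le h\le Cg$ outside a compact set. Let $b>0$ be $C^1$ with $b(1+\|s_p\|)+\|\nabla b\|\in C_0$. Then
\begin{equation}\label{eq:kernel}
K(x,y)=b(x)\,e^{-\|x-y\|^2}\,b(y)\,\Id+v(x)v(y)^\top
\end{equation}
is admissible and metrizes $g$-convergence to $\P$. Its Stein kernel is continuous, and $k_p(x,x)=O(g(x)^2)$.
\end{lemma}

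Tame models always supply such a field. This leads to our main result, also proved in Appendix~\ref{sec:proof-metrize}.

\begin{theorem}[Metrizing $\P$-convergence for every tame model]\label{thm:metrize}
The following hold for every tame model.
\begin{enumerate}
\item There is a tame family of admissible base kernels $K_\theta$, with bounded continuous Stein kernels, such that for each $\theta$
\[
\KSD_{K_\theta}(\Q_n)\to0\quad\Longleftrightarrow\quad\Q_n\to\P_\theta\ \text{weakly}.
\]
\item For every tame weight $g_\theta$, some tame family of admissible base kernels metrizes $g_\theta$-convergence to $\P_\theta$ for each $\theta$. In particular, $q$-Wasserstein convergence can be metrized whenever the targets have finite $q$-th moments.
\item Let $f_\theta:\R^d\to\R^J$ be a tame family of continuous maps with $\|f_\theta\|\le1$, and let $\eps>0$. The kernels in \textup{(a)} can be chosen so that $k_{p_\theta}(x,x)\le(2+\eps)^2$ and
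\[
\Big|\,\KSD_{K_\theta}(\Q)-\|\Q f_\theta-\P_\theta f_\theta\|\,\Big|\le\eps
\]
for all $\theta$, all $x$, and all probability measures $\Q$.
\end{enumerate}
\end{theorem}

\begin{application}[Measuring Sample Quality]\label{app:quality}
Under Theorem~\ref{thm:metrize}(a), the KSD of a sampler's output tends to zero exactly when the sampler is consistent. Consider the funnel in dimension $d\ge2$, where $x=(u,z)$ with $u\sim N(0,1)$ and $z\mid u\sim N(0,e^u\Id)$. Here the field in \eqref{eq:kernel} can be written down directly. With $R=u^2+e^{-u}\|z\|^2$,
\[
v(u,z)=-\frac{\big(u,\,(1+u/2)z\big)}{1+R}
\quad\text{gives}\quad
\St v=\frac{R-d}{1+R}+\frac{2R}{(1+R)^2},
\]
which has mean zero and tends to $1$ at infinity. This field comes from the non-centered parametrization of the funnel. Theorem~\ref{thm:metrize} shows that a suitable field exists even when no convenient parametrization is known. The resulting Stein kernels are both bounded and convergence controlling, the two properties that \citet{barp24} single out in the analysis of Stein variational gradient descent by \citet{liu17}.
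\end{application}

\begin{application}[Goodness-of-fit Testing with Separated Modes]\label{app:gof}
Standard KSDs lose their sensitivity to mode weights as the modes move apart \citep{wenliang20}. Let the coordinates of $f_\theta$ in Theorem~\ref{thm:metrize}(c) be tame soft indicators of the modes. The KSD then reports the error in the mode weights to within $\eps$, at any separation. Moreover, the bound on $k_{p_\theta}$ shows that the KSD of $n$ independent draws from $\Q$ estimates $\KSD_{K_\theta}(\Q)$ with root mean square error at most $(2+\eps)/\sqrt n$, uniformly in $\theta$ and $\Q$. Insensitivity to mode weights is therefore not forced by the Langevin Stein operator.
\end{application}

\subsection{Metrizing $\P$-convergence by linear algebra}
For rational scores there is a separate and more explicit construction, given in Appendix~\ref{sec:proof-rational}. It covers polynomial potentials, Student's $t$ regressions, and their products.

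\begin{theorem}[Metrizing $\P$-convergence with rational scores]\label{thm:rational}
Suppose $s_p=A/B$, where $A$ is a polynomial vector field and $B$ is a polynomial without real zeros, and suppose $\P\|x\|^\alpha<\infty$ for some $\alpha>0$. Put $t=1+\|x\|^2$. There is a vector field $v$, with entries polynomial in $x$, $1/B$, $1/t$, and $\log t$, such that $\P\St v=0$ and $\St v\to1$ at infinity. It can be computed from a nonzero solution of a finite homogeneous linear system determined by $A$ and $B$. With $b=t^{-N}$ and $N$ large, the kernel \eqref{eq:kernel} metrizes weak convergence to $\P$.
\end{theorem}

The proof uses the dimension count behind creative telescoping \citep{lipshitz88,zeilberger90} and a reduction due to \citet{wegschaider97}. \citet{azmoodeh19,azmoodeh22} used related algebra to find Stein operators for polynomials of Gaussian variables.

\section{Conditions for Convergence Control with a Fixed Kernel}

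The kernels above are adapted to the model. We now ask when a base kernel chosen in advance controls convergence. We measure growth with a \emph{gauge}, that is, a smooth function $W\ge(1+\|x\|^2)^{1/2}$ satisfying $|\partial^\alpha W|\le C_\alpha W$ for every multi-index $\alpha$. The basic gauge is $(1+\|x\|^2)^{1/2}$. Adding $e^{-u}$ to it gives a gauge suited to the funnel.

\begin{definition}[$W$-regular target]
A target is \emph{$W$-regular with exponent $r\ge0$} if $p\in C^2$, $\|s_p\|+\|Ds_p\|\le CW^r$, and $\P W^j<\infty$ for all $j$.
\end{definition}

Fix an integer $m>d/2+1$ and a Mat\'ern kernel $\kappa$ whose RKHS is the Sobolev space $H^m(\R^d)$, up to equivalence of norms. The tilted kernels
\[
K_n(x,y)=W(x)^n\,\kappa(x-y)\,W(y)^n\,\Id
\]
are admissible for every $W$-regular target.

\subsection{An exact criterion}
The next theorem, proved in Appendix~\ref{sec:proof-cheeger}, identifies the property of the target that convergence control requires.

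\begin{theorem}[Convergence control is a weighted Cheeger inequality]\label{thm:cheeger}
Let $\P$ be $W$-regular with exponent $r$, and let $q\ge0$. The following are equivalent.
\begin{enumerate}
\item For some $N\ge0$, some admissible $K$ with $\|K(x,x)\|\le CW(x)^{2N}$ controls $W^q$-convergence to $\P$.
\item For some $N\ge0$ and $C$,
\begin{equation}\label{eq:cheeger}
\P\big(W^q|f-\P f|\big)\le C\,\P\big(W^N\|\nabla f\|\big)\quad\text{for all }f\in C_c^1 .
\end{equation}
\item For all large $n$ there is $C$ such that every $\Q$ with $\KSD_{K_n}(\Q)\le1$ has $\Q W^q<\infty$ and
\[
\sup\big\{|\Q h-\P h| : h\in C^1,\ |h|+\|\nabla h\|\le W^q\big\}\le C\,\KSD_{K_n}(\Q)^{1/(m+1)} .
\]
\end{enumerate}
The implication from \textup{(a)} to \textup{(b)} preserves $N$ and needs only $\P W^q<\infty$ in place of $W$-regularity. If \textup{(b)} holds with $N\ge q$, then \textup{(c)} holds for all $n>N+m(N+r)+d/2$.
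\end{theorem}

Weighted inequalities of this type are a standard tool for heavy-tailed measures \citep{bobkov09}. \citet{courtade19} similarly used duality to solve Stein equations under a Poincar\'e inequality.

\begin{implication}[Bounded base kernels fail on the funnel]
Suppose an admissible bounded base kernel controls weak convergence to $\P$, so that \eqref{eq:cheeger} holds with $q=N=0$. Let $T(\rho)=\P(\|x\|>\rho)$. Testing with a function that falls from $1$ to $0$ across the shell $\rho\le\|x\|\le\rho+1$ gives $T(\rho+1)\le C(T(\rho)-T(\rho+1))$ for large $\rho$. Hence $\P$ has an exponential moment. The funnel has none, so the Gaussian, Mat\'ern, and inverse multiquadric KSDs all fail to control convergence to it.
\end{implication}

\subsection{Sufficient conditions}
Inequality \eqref{eq:cheeger} does not ask the score to point toward the origin. It is enough that an uphill path, however winding, leads back from each distant point. We prove this in Appendix~\ref{sec:proof-modes} by the canonical path method \citep{holley88,diaconis91}.

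\begin{theorem}[Controlling $\P$-convergence without modes at infinity]\label{thm:modes}
Let $\P$ be $W$-regular with exponent $r$, and let $q\ge0$. If the local maximizers of $W^{q+d+1}p$ form a bounded set, then \eqref{eq:cheeger} holds with $N=q+d+1+r(d-1)$. This is always the case when $p$ and $W$ are tame.
\end{theorem}

Thus, for a tame gauge, one kernel $K_n$ with $n$ depending only on $d$, $m$, $q$, and $r$ controls $W^q$-convergence to every tame $W$-regular target with exponent $r$.

\subsection{Necessary conditions}
Finally, we ask whether smoothness and light tails could replace tameness if the kernel were allowed to depend locally on the target. Let $\mathcal G$ be the set of smooth $\tp$ with Lipschitz score and $e^{-\|x\|^2/2}\le\tp(x)\le e^{-\|x\|^2/20}$.

\begin{definition}[Local recipe]
A \emph{local recipe} assigns to each $\tp\in\mathcal G$ a scalar kernel $k_{\tp}$, whose RKHS consists of $\P$-integrable functions of mean zero, in such a way that $k_{\tp}(x,y)=k_{\tp'}(x,y)$ whenever $\tp=\tp'$ near $x$ and near $y$. It has \emph{finite variance} if $\int k_{\tp}(x,x)\tp(x)\dd x<\infty$ for the single density $\tp=e^{-\|x\|^2/2}$.
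\end{definition}

This includes Stein kernels whose base kernel uses $\tp$ and any number of its derivatives at $x$ and $y$. The following result is proved in Appendix~\ref{sec:proof-local}.

\begin{theorem}[Local recipes fail to control $\P$-convergence]\label{thm:local}
There are $\tp\in\mathcal G$ and probability measures $\Q_j$, whose supports leave every compact set, such that $\iint k_{\tp}\dd\Q_j\dd\Q_j\to0$ for every local recipe of finite variance.
\end{theorem}

\section{Discussion}
We have shown that every tame model admits closed-form KSDs that metrize weak convergence, and Wasserstein convergence when moments allow. We have also characterized convergence control by kernels of prescribed growth and shown that smoothness and light tails alone do not suffice for any finite-variance local recipe.

Several questions remain. First, we have no useful bound on the size of the formulas in Theorem~\ref{thm:metrize}. Part (c) approximates posterior expectations, so its formulas should not be expected to be small in general, but part (a) asks for much less and may admit small formulas for structured models. Second, our kernels need not be continuous in $\theta$, a property that minimum discrepancy estimation would benefit from. Third, the target in Theorem~\ref{thm:local} has infinitely many modes, and we do not know whether a local recipe can metrize convergence to all tame targets.

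\appendix

\section{Appendix Notation}\label{sec:notation}

\paragraph{Tame sets}
We use the standard tools of o-minimality \citep{dries98}: the monotonicity theorem, $C^2$ cell decomposition, tame choice, and the inequality $\dim(\overline A\setminus A)<\dim A$. Derivatives, limits, and suprema of tame functions are tame, and a tame null subset of $\R^k$ has dimension less than $k$.

In Appendices~\ref{sec:proof-stein} and~\ref{sec:proof-metrize} we suppress $\theta$. Every tame set, function, and number there is a tame family indexed by $\theta$, while openness, smoothness, integrability, and dimension refer to a fixed $\theta$. Cell decompositions are taken with $\theta$ as the leading coordinates, and small or large parameters are selected by tame choice. Only finitely many such steps occur, so after partitioning $\Theta$ into finitely many tame sets we may treat the number and types of the cells as constant.

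In an elementary extension of $\Rc$, write $a\preceq b$ if $|a|\le M|b|$ for some real $M$. Write $a\asymp b$ if $a\preceq b\preceq a$, and $a\prec b$ if $a\preceq b$ but $b\not\preceq a$. We need two deeper facts.
\begin{itemize}
\item[(O1)] Every tame function agrees, on each piece of a finite tame partition of its domain, with a finite composition of $\exp$, $\log$, and functions of $\Rc_0$ (\citealp[Cor.~4.7]{dries94}; \citealp[Thm.~B]{dries00}).
\item[(O2)] (Valuation inequality.) Let $E$ be the closure of $n$ elements of an elementary extension under the functions of $\Rc_0$. For any nonzero $z_0,\dots,z_n\in E$ there are reals $r_0,\dots,r_n$, not all zero, with $\prod_k|z_k|^{r_k}\asymp1$ (\citealp{wilkie96}; \citealp[Sec.~5]{dries97a}).
\end{itemize}

\paragraph{Pullbacks}
Let $G$ be a $C^2$ map from an open subset of $\R^d$ to $\R^d$. For a $C^1$ function $B$ and a $C^1$ vector field $u$, put $G^*B=(\det DG)\,B\circ G$ and $G^*u=\adj(DG)\,u\circ G$. The columns of the adjugate matrix $\adj(DG)$ are divergence free. Hence
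\begin{equation}\label{eq:piola}
\nabla\cdot G^*u=G^*(\nabla\cdot u),
\end{equation}
and, for $G_t=(1-t)G_0+tG_1$,
\begin{equation}\label{eq:homotopy}
G_1^*B-G_0^*B=\nabla\cdot\int_0^1B(G_t)\adj(DG_t)(G_1-G_0)\dd t .
\end{equation}
The map $u\mapsto G^*u$ is the pullback of $(d-1)$-forms. So if $G$ is a diffeomorphism, the absolute flux of $G^*u$ through a hypersurface equals that of $u$ through its image.

\section{Proof of Theorem~\ref{thm:stein}: Closed-form solutions of Stein's equation}\label{sec:proof-stein}

Let $\beta_0(t)=\frac{15}{16}(1-t^2)_+^2$ and $\beta(x)=\prod_i\beta_0(x_i)$, a $C^1$ probability density supported in $[-1,1]^d$. Call a tame continuous integrable function $a$ \emph{exact} if there are a tame number $\mu$ and a tame $C^1$ vector field $w$ on $\R^d$ with
\begin{equation}\label{eq:exact}
a=\mu\beta+\nabla\cdot w
\qquad\text{and}\qquad
\lim_{\rho\to\infty}\int_{\|x\|=\rho}\frac{|w(x)\cdot x|}{\rho}=0 .
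\end{equation}
The divergence theorem then gives $\mu=\int a$. Linear combinations of exact functions with tame coefficients are exact. The theorem will follow from the next proposition.

\begin{proposition}[Relative approximation by exact functions]\label{prop:exact}
Let $\varphi:\R^d\to(0,\infty)$ be tame, continuous, and integrable. For every $\delta>0$ there is an exact $a$ with $(1-\delta)\varphi\le a\le\varphi$.
\end{proposition}

\subsection{Approximate antiderivatives}
The following lemma adapts the asymptotic integration of \citet{rosenlicht83} in Hardy fields of finite rank. We give a proof because we need it with parameters.

\begin{lemma}[Approximate antiderivatives]\label{lem:anti}
Let $f:\R^n\times\R\to(0,\infty)$ be tame. There are finitely many tame functions $F_i$ such that, at every point $(y,t)$, some $F_i$ is differentiable in $t$ with $f\le\partial_tF_i\le2f$.
\end{lemma}

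\begin{proof}
By the compactness theorem of first-order logic, it suffices to fix a point $(y,t)$ in an elementary extension of $\Rc$ and find one tame $F$ that works there. Let $\F_0$ be the field of values $Z(y)$ and $\F$ the field of values $Z(y,t)$, where $Z$ ranges over tame functions. We also write $f$ for $f(y,t)\in\F$. If $t\in\F_0$, then $f=Z(y)$ for a tame $Z$, and $F(y,t)=Z(y)t$ works.

Assume $t\notin\F_0$. By o-minimality, a tame condition that holds at $(y,t)$ continues to hold as $t$ varies over an open interval with endpoints in $\F_0\cup\{\pm\infty\}$. Hence $Z(y,t)'=\partial_tZ(y,t)$ is a well-defined derivation on $\F$ with kernel $\F_0$. It is enough to find $F\in\F$ with $F'\asymp f$, because $F'/f$ is then infinitely close to a nonzero real and we may rescale $F$. Suppose that no such $F$ exists.

Call a nonzero $z\in\F$ \emph{moving} if $z\not\asymp c$ for all $c\in\F_0$. Write $z^\dagger=z'/z$, which is nonzero for moving $z$. We claim that
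\begin{equation}\label{eq:hopital}
u\preceq1\ \text{and}\ z\ \text{moving}\quad\Longrightarrow\quad u'\prec z^\dagger .
\end{equation}
Otherwise there is a real $M$ with $|u|\le M$ and $0<|z'/z|\le M|u'|$. These inequalities hold on an interval as above, on which $u$ and $z$ are $C^1$ functions of $t$. Choose $t_0\in\F_0$ in this interval. Cauchy's mean value theorem gives $\big|\log|z(t)/z(t_0)|\big|\le2M^2$, so $z\asymp z(t_0)\in\F_0$, a contradiction.

Now define $z_0=f$, $\lambda_k=z_k^\dagger$, and $z_{k+1}=f/\lambda_k$. Every $z_k$ is moving. Indeed, if $z_0\asymp c\in\F_0$ we could take $F=ct$, and if $z_{k+1}\asymp c\in\F_0$ we could take $F=c\log|z_k|$. Since $z_{k+1}'=f\lambda_{k+1}/\lambda_k$ and $F=z_{k+1}$ does not work, we have $\lambda_{k+1}\not\asymp\lambda_k$ for all $k$.

Suppose $u=\lambda_k/\lambda_{k+1}\prec1$ for some $k$. Then \eqref{eq:hopital} gives $u'\prec\lambda_k$, that is, $u^\dagger\prec\lambda_{k+1}$. As $z_{k+2}=uz_{k+1}$, we get $\lambda_{k+2}=\lambda_{k+1}+u^\dagger\asymp\lambda_{k+1}$, which is impossible. Therefore
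\begin{equation}\label{eq:descent}
\lambda_0\succ\lambda_1\succ\lambda_2\succ\cdots .
\end{equation}

By (O1), $f$ lies in the last field $E$ of a finite chain $E_0\subseteq E_1\subseteq\cdots$ of the following form. The field $E_0$ is the $\Rc_0$-closure of $(y,t)$, and $E_j$ is the $\Rc_0$-closure of $E_{j-1}$ and one element $\exp e$ or $\log e$ with $e\in E_{j-1}$. Each $E_j$ is closed under the derivation. To see this, note that by induction its finitely many generators have derivatives in $E_j$. Choose a maximal $\Rc_0$-independent tuple $a$ among them. Every element of $E_j$ is $G(a)$ for a function $G$ of $\Rc_0$. By independence, $a$ lies in no $\Rc_0$-set with empty interior, so $G$ is $C^1$ near $a$ and $G(a)'=\sum_i\partial_iG(a)a_i'\in E_j$.

Thus all $z_k$ lie in $E$, and (O2) yields a nontrivial finite product $u=\prod_k|z_k|^{r_k}\asymp1$. Let $j$ be the least index with $r_j\ne0$. By \eqref{eq:descent}, $u'\asymp u^\dagger=\sum_kr_k\lambda_k\asymp\lambda_j$. This contradicts \eqref{eq:hopital}.
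\end{proof}

\subsection{Charts}

\begin{lemma}[Triangular charts]\label{lem:triangular}
Let $f>0$ be tame and integrable on a tame set $O\subseteq\R^k$. Apart from a set of dimension less than $k$, the set $O$ is a finite disjoint union of open cells $V$, each with a tame number $\mu>0$ and a tame $C^2$ diffeomorphism $\Phi:V\to(-1,1)^k$ such that
\[
f\le\mu\det D\Phi\le2^kf .
\]
If $k\ge1$, then $\Phi_1$ is an increasing function of the first coordinate alone.
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$ take $\mu=f$. For $k\ge1$, Lemma~\ref{lem:anti} and cell decomposition reduce the claim to an open cell $O=\{(y,t):y\in O',\ t_-(y)<t<t_+(y)\}$ that carries a tame $C^2$ function $F$ with $f\le\partial_tF\le2f$.

Let $F_\pm(y)$ be the limits of $F(y,\cdot)$ at $t_\pm(y)$, and put $\bar f=F_+-F_-$. Then $0<\bar f(y)\le2\int f(y,t)\dd t$, so by Fubini's theorem $\bar f$ is finite almost everywhere and integrable. After removing a lower-dimensional subset of $O'$, the functions $F_\pm$ are finite and $C^2$. Apply the induction hypothesis to $\bar f$. Over each resulting cell, with data $(\bar\Phi,\bar\mu)$, set
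\[
\Phi(y,t)=\Big(\bar\Phi(y),\ -1+2\,\frac{F(y,t)-F_-(y)}{\bar f(y)}\Big)
\quad\text{and}\quad\mu=\bar\mu/2 .
\]
This map is a diffeomorphism onto the cube, and $\mu\det D\Phi=(\bar\mu\det D\bar\Phi/\bar f)\,\partial_tF$ lies between $f$ and $2^kf$.
\end{proof}

A sample may put all its mass on a null set, so we must also cover the boundaries of these cells.

\begin{lemma}[Open covers with bounded overlap]\label{lem:cover}
Let $\varphi$ be as in Proposition~\ref{prop:exact}. There is a finite cover of $\R^d$ by tame open sets $U$, with each point in at most $n_d=(2d+1)(d+1)$ of them, such that each $U$ has a tame number $\mu>0$ and a tame $C^2$ diffeomorphism $\Phi:U\to(-1,1)^d$ satisfying
\begin{equation}\label{eq:chart}
\varphi\le\mu\,|\det D\Phi|\le2^{d+2}\varphi .
\end{equation}
If $U$ is unbounded, then $\Phi_1(x)=\tau(\|x\|)$ for an increasing diffeomorphism $\tau$ from an interval $(\rho_U,\infty)$ onto $(-1,1)$.
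\end{lemma}

\begin{proof}
Cover $\R^d$ by $2d+1$ patches: the open unit ball with Cartesian coordinates, and the half-spaces $\{\pm x_j>0\}$ with coordinates $(\|x\|,(x_i/x_j)_{i\ne j})$. We work in the coordinates of one patch $\Omega$ and absorb the Jacobian of the coordinate change into $\varphi$. We show that any tame $A\subseteq\Omega$ of dimension at most $k$ is covered, apart from a tame set of dimension less than $k$, by finitely many \emph{disjoint} sets $U$ of the required kind. Starting from $A=\Omega$ and applying this for $k=d,\dots,0$ proves the lemma.

Decompose $A$ into $C^2$ cells and keep those of dimension $k$. After permuting coordinates, such a cell is the graph of a $C^2$ map $\gamma:O\to\R^{d-k}$ over an open set $O\subseteq\R^k$. The first patch coordinate is either constant on the cell or the first coordinate of $O$. For $\xi\in O$, let $\delta(\xi)$ be half the supremum of the numbers $\delta\in(0,1]$ such that
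\begin{itemize}
\item the box $\{\xi\}\times(\gamma(\xi)+(-\delta,\delta)^{d-k})$ lies in $\Omega$, and on this box $\varphi$ is within a factor $2$ of $\varphi(\xi,\gamma(\xi))$;
\item the distance from $(\xi,\gamma(\xi))$ to every other retained cell is at least $2\sqrt d\,\delta$.
\end{itemize}
The frontiers of the other cells have dimension less than $k$. So after removing a set of dimension less than $k$ from $O$, the function $\delta$ is defined, positive, and $C^2$. The second condition makes the boxes of radius $\delta(\xi)$ attached to different cells disjoint.

By the first condition and Fubini's theorem, $f(\xi)=\varphi(\xi,\gamma(\xi))\,\delta(\xi)^{d-k}$ is integrable. For each triple $(V,\bar\Phi,\bar\mu)$ that Lemma~\ref{lem:triangular} provides for $f$, let $U$ be the union of the boxes over $\xi\in V$, and put
\[
\Phi(\xi,\zeta)=\Big(\bar\Phi(\xi),\ \frac{\zeta-\gamma(\xi)}{\delta(\xi)}\Big)
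\quad\text{and}\quad\mu=2\bar\mu .
\]
Then $|\det D\Phi|=\delta^{k-d}\det D\bar\Phi$, which gives \eqref{eq:chart}. If $U$ is unbounded in $\R^d$, then $\Omega$ is a half-space, and $\|x\|$ is not constant on the cell because $\delta\le1$. So $\|x\|=\xi_1$, and the last claim follows from Lemma~\ref{lem:triangular}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:exact}}
Take the cover from Lemma~\ref{lem:cover}. We attach an exact function to each chart.

\paragraph{Step 1: shrinking the cover.}
Let $e(x)$ be the largest value of $1-\|\Phi(x)\|_\infty$ among the charts containing $x$. This function is positive and lower semicontinuous. Hence $\bar e(\rho)=\min(\frac12,\min_{\|x\|\le\rho}e(x))$ is positive, nonincreasing, and tame, and so it is $C^1$ on some interval $(\rho_0,\infty)$ with $\rho_0\ge0$. Put $\eta(\rho)=\bar e(\rho_0+1+\rho)$. Then $\eta:[0,\infty)\to(0,\frac12]$ is $C^1$ and nonincreasing, and
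\begin{equation}\label{eq:core}
\text{every $x$ lies in a chart for which }\|\Phi(x)\|_\infty\le1-\eta(\|x\|).
\end{equation}

\paragraph{Step 2: a plateau in each chart.}
Fix a nondecreasing piecewise polynomial $C^1$ function $\sigma$ that is $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. For $0<\eta\le\frac12$, let $\omega(t;\eta)$ and $\omega^+(t;\eta)$ be the probability densities on $(-1,1)$ proportional to $\sigma((1-|t|)/\eta)$ and $\sigma((1+t)/\eta)$. Their normalizing factors lie in $[\frac12,1]$. These densities and their primitives are semialgebraic and $C^1$ in $(t,\eta)$.

For a chart $(U,\Phi)$, define $J(y)=\prod_{j=1}^d\omega_j$ on the cube as follows.
\begin{itemize}
\item If $U$ is bounded, let $R=\sup_U\|x\|$ and $\omega_j=\omega(y_j;\eta(R))$ for all $j$.
\item If $U$ is unbounded, let $R=\tau^{-1}(0)$, $\omega_1=\omega^+(y_1;\eta(R))$, and $\omega_j=\omega(y_j;\eta(\tau^{-1}(y_1)))$ for $j\ge2$.
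\end{itemize}
Then $0\le J\le1$. Since $\eta$ is nonincreasing, $J(\Phi(x))\ge2^{-d}$ whenever $\|\Phi(x)\|_\infty\le1-\eta(\|x\|)$.

Let $T$ be the subset of the cube given by $\|y\|_\infty\le1-\eta(R)/2$ in the bounded case, and by $y_1\ge-1+\eta(R)/2$ and $|y_j|\le1-\eta(\tau^{-1}(y_1))/2$ for $j\ge2$ in the unbounded case. Then $J$ vanishes off $T$. The set $\Phi^{-1}(T)$ meets each closed ball about the origin in a compact set, so it is closed in $\R^d$. Therefore $\psi=|\det D\Phi|\,J\circ\Phi$ extends by zero to a continuous probability density on $\R^d$. The next two steps show that $\psi$ is exact.

\paragraph{Step 3: moving mass to the center of the chart.}
For $0<r\le\frac12$, let $\nu_j=r^{-1}\beta_0(y_j/r)$ and $\beta_r(y)=\prod_j\nu_j$. Define a tame $C^1$ field $u$ on the cube by
\[
u_j(y)=\Big(\prod_{i<j}\omega_i\Big)\Big(\int_{-1}^{y_j}(\omega_j-\nu_j)\Big)\Big(\prod_{i>j}\nu_i\Big),
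\]
where the integral is taken in the $j$-th variable. The two outer factors do not depend on $y_j$, so the divergence telescopes to $\nabla\cdot u=J-\beta_r$. Since $\omega_j$ and $\nu_j$ both have mass one, $u$ vanishes off $T$.

Let $\varsigma=\pm1$ be the sign of $\det D\Phi$. The field $\varsigma\,\Phi^*u$ extends by zero to a $C^1$ field on $\R^d$, and by \eqref{eq:piola} its divergence is $\psi-\varsigma\,\Phi^*\beta_r$. It is compactly supported if $U$ is bounded. Otherwise its absolute flux through the sphere of radius $\rho$ is $|\int_{-1}^{\tau(\rho)}(\omega_1-\nu_1)|$, which tends to zero.

\paragraph{Step 4: leaving the chart.}
If $B=\beta_r$ and the maps $G_0,G_1$ are tame and $C^2$, then the $C^1$ field in \eqref{eq:homotopy} is tame. Indeed, its integrand is a polynomial in $t$ on the interval $\{t:\|G_t(x)\|_\infty\le r\}$ and zero elsewhere, and the coefficients and endpoints are tame. The same holds for $B=\beta$.

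Let $x_0=\Phi^{-1}(0)$ and $A(x)=D\Phi(x_0)(x-x_0)$. Choose an open ball $O\subseteq U$ about $x_0$ on which $\|\Phi(x)-A(x)\|\le\|A(x)\|/2$. Then choose $r$ so small that $\Phi^{-1}([-r,r]^d)$ and the compact set $\{x:\|A(x)\|\le2r\sqrt d\}$ lie in $O$. On $O$, the homotopy from $\Phi$ to $A$ satisfies $\|G_t(x)\|\ge\|A(x)\|/2$. So \eqref{eq:homotopy} expresses $\Phi^*\beta_r-A^*\beta_r$ as the divergence of a tame $C^1$ field with compact support in $O$.

Since $\beta$ is even in each variable, $\varsigma A^*\beta_r=\tilde A^*\beta$ for an affine map $\tilde A$ of positive determinant. Gaussian elimination factors $\tilde A$ into a translation, a positive diagonal matrix, and a number of shears bounded in terms of $d$. Hence a polygonal path of invertible affine maps, with boundedly many segments, joins $\tilde A$ to the identity. Applying \eqref{eq:homotopy} to each segment expresses $\tilde A^*\beta-\beta$ as the divergence of a compactly supported tame $C^1$ field. Together with Step 3, this shows that $\psi$ is exact.

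\paragraph{Step 5: iteration.}
Summing over the charts, let $a_1=(2^{d+3}n_d)^{-1}\sum\mu\psi$. This function is exact. By \eqref{eq:chart}, \eqref{eq:core}, and the overlap bound,
\[
c_d\,\varphi\le a_1\le\varphi/2,\qquad c_d=2^{-2d-3}/n_d .
\]
The remainder $\varphi-a_1$ is again tame, continuous, positive, and integrable, and $c_d$ depends only on $d$. Repeating the construction $k$ times gives an exact $a=a_1+\dots+a_k$ with $0<\varphi-a\le(1-c_d)^k\varphi$. Choose $k$ with $(1-c_d)^k\le\delta$. \qed

\subsection{Conclusion of the proof}
Let $\delta=\min(\eps/8,1/2)$ and $Z=\int\tp$. Apply Proposition~\ref{prop:exact} to $(f+2g)\tp$ and to $2g\tp$, and subtract the results. This gives an exact $a$ with $|a-f\tp|\le3\delta g\tp$. Applying the proposition to $\tp$ gives an exact $a_0$ with $(1-\delta)\tp\le a_0\le\tp$. The integrals of $a$ and $a_0$ are tame numbers, so $a-(\int a/\int a_0)a_0$ is exact with integral zero. It therefore equals $\nabla\cdot w$ for a tame $C^1$ field $w$. Put $v=w/\tp$. Then $\P\St v=0$ and
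\[
\St v=\frac{a}{\tp}-\frac{\int a}{Z}\cdot\frac{a_0/\tp}{\int a_0/Z}.
\]
Here $|a/\tp-f|\le3\delta g$ and $|\int a/Z-\P f|\le3\delta\,\P g$, while the last ratio is within $2\delta$ of $1$. Hence $|\St v-(f-\P f)|\le3\delta g+8\delta\,\P g$. \qed

\section{Proof of Theorem~\ref{thm:metrize}: Metrizing $\P$-convergence for every tame model}\label{sec:proof-metrize}

\subsection{Proof of Lemma~\ref{lem:one}}
Let $K_0$ be the first term of \eqref{eq:kernel}. The unit ball of the Gaussian RKHS is bounded in $C^1$. Hence $K_0$ is admissible, its Stein kernel is bounded and continuous, and $\St\H_{K_0}\subseteq C_0$. The unit ball of $\H_K$ is $\{u+\lambda v:\|u\|_{K_0}^2+\lambda^2\le1\}$, and the second term of \eqref{eq:kernel} adds $h(x)h(y)$ to the Stein kernel. This proves admissibility and the claims about $k_p$. Since $h$ is bounded below, the field $-v$ is allowed in \eqref{eq:ksd} for every $\Q$. Thus
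\begin{equation}\label{eq:split}
\max\big(\KSD_{K_0}(\Q),|\Q h|\big)\le\KSD_K(\Q)\le\KSD_{K_0}(\Q)+|\Q h| .
\end{equation}

Suppose $\KSD_K(\Q_n)\to0$, and let $\mu$ be a vague limit of a subsequence. Then $\mu$ annihilates $\St\H_{K_0}$. For each $i$, consider the distribution
\[
\phi\mapsto\mu\,\St(b\phi e_i)=\int\big[(b\,s_{p,i}+\partial_ib)\phi+b\,\partial_i\phi\big]\dd\mu .
\]
It is a finite measure plus a derivative of one, so its Fourier transform is a continuous function. Its convolution with a Gaussian vanishes, so it is zero. By approximation it vanishes on all $\phi\in C_c^1$. Taking $\phi=\chi/(pb)$ gives $\int p^{-1}\partial_i\chi\dd\mu=0$ for every test function $\chi$. Hence $\mu/p$ has zero gradient, and $\mu=\lambda\P$ for some $\lambda\in[0,1]$.

The function $h-c$ is continuous and nonnegative outside a compact set. Along the subsequence, therefore,
\[
-c=\lim\Q_n(h-c)\ge\mu(h-c)=-c\lambda .
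\]
So $\lambda=1$, and $\Q_n\to\P$ weakly. The integral of a continuous function that is bounded below is weakly lower semicontinuous. Applying this to $g$ and $h/c-g$, and using $\Q_nh\to\P h$, gives $\Q_ng\to\P g$.

Conversely, suppose $\Q_n$ $g$-converges to $\P$. Then $\Q_n\otimes\Q_n\to\P\otimes\P$ weakly, so $\KSD_{K_0}(\Q_n)\to0$. Lower semicontinuity applied to $h$ and $Cg-h$ gives $\Q_nh\to0$, and \eqref{eq:split} concludes the proof. \qed

\subsection{Conclusion of the proof}
(b) Proposition~\ref{prop:exact} gives an exact $a=\mu\beta+\nabla\cdot w$ with $g\tp/2\le a\le g\tp$. For $v=w/\tp$, the function $\St v=(a-\mu\beta)/\tp$ has mean zero and lies between $g/2$ and $g$ outside $[-1,1]^d$. Next, the function
\[
M(t)=\Big[(1+t)\max_{\|x\|\le t}\big(1+\|s_p(x)\|\big)\Big]^{-1}
\]
is tame and decreases to zero. It is $C^1$ on some interval $(t_0,\infty)$ with $t_0\ge0$. By the monotonicity theorem $M'$ has a limit at infinity, and this limit must be zero. So $b(x)=M(t_0+(1+\|x\|^2)^{1/2})$ satisfies the hypothesis of Lemma~\ref{lem:one}. The resulting kernel \eqref{eq:kernel} is tame and metrizes $g$-convergence.

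(a) Take $g=1$ in (b).

(c) Let $K'$ be the kernel from (a), divided by the positive tame number $\sup_xk_p(x,x)$. Theorem~\ref{thm:stein} gives tame fields $v_1,\dots,v_J$ such that $h=(\St v_j)_j$ has mean zero and $\|h-(f-\P f)\|\le\eps/2$ everywhere. Set $K=\sum_jv_j(x)v_j(y)^\top+(\eps/2)^2K'$. This kernel is admissible, its Stein kernel satisfies $k_p(x,x)\le\|h(x)\|^2+(\eps/2)^2\le(2+\eps)^2$, and
\[
\KSD_K(\Q)^2=\|\Q h\|^2+(\eps/2)^2\,\KSD_{K'}(\Q)^2 .
\]
Since $h$ is bounded and continuous, $K$ metrizes weak convergence. Since $\KSD_{K'}\le1$, the approximation bound follows. \qed

\section{Proof of Theorem~\ref{thm:rational}: Metrizing $\P$-convergence with rational scores}\label{sec:proof-rational}

Let $\phi$ be a smooth function on $(0,\infty)$. For integers $0\le i,j\le n$ and a multi-index $\gamma$ with $|\gamma|\le n$, the product rule gives
\[
\frac1p\,\partial_x^\gamma\big[p\,t^i\phi^{(j)}(t)\big]=B^{-n}\sum_{k=0}^{2n}R_k(x)\,\phi^{(k)}(t).
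\]
The polynomials $R_k$ depend on $(i,j,\gamma)$ but not on $\phi$, and they have degree at most $Cn$. There are at least $cn^{d+2}$ triples $(i,j,\gamma)$, while the tuples $(R_k)_k$ lie in a space of dimension $O(n^{d+1})$. For large $n$ these tuples are linearly dependent, and finding a dependence is the linear system in the statement. It yields differential operators $L_\gamma$ in $t$, with polynomial coefficients and not all zero, such that
\[
\sum_\gamma\partial_x^\gamma\big[p\,(L_\gamma\phi)(t)\big]=0\quad\text{for all }\phi .
\]

Choose $\gamma_0$ of least order with $L=L_{\gamma_0}\ne0$, and multiply this identity by $x^{\gamma_0}$. By the product rule, $x^{\gamma_0}\partial^\gamma F$ equals $(-1)^{|\gamma|}(\partial^\gamma x^{\gamma_0})F$ plus the divergence of a field whose entries are combinations of derivatives of $F$ with polynomial coefficients. Also $\partial^\gamma x^{\gamma_0}=0$ when $\gamma\ne\gamma_0$ and $|\gamma|\ge|\gamma_0|$. Hence there are finitely many fields $v_k$, with entries in $\R[x,1/B]$, such that
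\begin{equation}\label{eq:telescope}
(L\phi)(t)=\St\Big(\sum_k\phi^{(k)}(t)\,v_k\Big)\quad\text{for all }\phi .
\end{equation}

Write $L=\sum_{k\le\ell}t^k\pi_k(t\partial_t)$, a finite sum over integers $k$, with polynomials $\pi_k$ and $\pi_\ell\ne0$. Let $\nu\ge0$ be the multiplicity of $-\ell$ as a root of $\pi_\ell$, and take
\[
\phi(t)=\frac{t^{-\ell}(\log t)^\nu}{\pi_\ell^{(\nu)}(-\ell)} .
\]
Then $t^\ell\pi_\ell(t\partial_t)\phi=1$, so $L\phi=1+O(t^{-1}(\log t)^\nu)$ as $t\to\infty$. Let $v$ be the corresponding field in \eqref{eq:telescope}.

To check the mean, let $\phi_T(t)=\phi(t)\chi(t/T)$, where $\chi$ is smooth, compactly supported, and equal to $1$ near $0$. The field associated with $\phi_T$ has compact support, so $\P[(L\phi_T)(t)]=0$. On $t\ge1$ we have $|L\phi_T|\le C(1+\log t)^\nu$ uniformly in $T$, and this bound is $\P$-integrable. Dominated convergence gives $\P\St v=0$. Finally, $s_p$ is continuous and semialgebraic, so it grows at most polynomially. Lemma~\ref{lem:one} therefore applies with $g=1$ and $b=t^{-N}$ for large $N$. \qed

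\section{Proof of Theorem~\ref{thm:cheeger}: Convergence control is a weighted Cheeger inequality}\label{sec:proof-cheeger}

We will use that, for every constant $\lambda$,
\begin{equation}\label{eq:center}
\P(W^q|f-\P f|)\le(1+\P W^q)\,\P(W^q|f-\lambda|).
\end{equation}

\paragraph{(a) implies (b).}
Suppose \eqref{eq:cheeger} fails for the exponent $N$ in (a). Take functions $f_j\in C_c^1$ that violate it with constant $j$, and let $\lambda_j$ be a median of $f_j$ under $\P$. By \eqref{eq:center}, a multiple $\psi_j\ge0$ of the positive or negative part of $f_j-\lambda_j$ satisfies
\[
\P(W^q\psi_j)=1,\qquad\P(W^N\|\nabla\psi_j\|)\to0,\qquad\P(\psi_j=0)\ge1/2 .
\]
Each $\psi_j$ is Lipschitz and constant outside a compact set. Let $\Q_j=(1+\psi_j)\P/(1+\P\psi_j)$. For $v$ in the unit ball of $\H_K$ we have $\|v(x)\|\le CW(x)^N$. Using $\P\St v=0$ and integrating by parts, we obtain
\[
|\Q_j\St v|\le|\P(v\cdot\nabla\psi_j)|\le C\,\P(W^N\|\nabla\psi_j\|).
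\]
Thus $\KSD_K(\Q_j)\to0$, and by (a) the sequence $\Q_j$ $W^q$-converges to $\P$.

Fix a ball $O$ with $\P(O)\ge3/4$. Each $\psi_j$ vanishes on a subset of $O$ whose volume is bounded below. The Poincar\'e inequality on $O$ then gives $\int_O\psi_j\dd\P\to0$. Since $\Q_j(O)\to\P(O)$, it follows that $\P\psi_j\to0$. But then $\Q_jW^q\to\P W^q+1$, a contradiction.

\paragraph{(b) implies (c).}
We may assume $N\ge q$. Let $|h|+\|\nabla h\|\le W^q$ and $\bar h=h-\P h$. The constants below do not depend on $h$. By \eqref{eq:cheeger}, the functional $W^N\nabla f\mapsto\P(f\bar h)=\P((f-\P f)h)$ is bounded on a subspace of $L^1(\P;\R^d)$. The Hahn--Banach theorem yields a measurable field with $\|v(x)\|\le CW(x)^N$ and $\P(f\bar h)=-\P(v\cdot\nabla f)$ for all $f\in C_c^1$. Equivalently, $\nabla\cdot v=\bar h-s_p\cdot v$ as distributions.

We smooth $v$ by averaging pullbacks, in the manner of \citet{derham55}. Fix a smooth probability density $\chi$ supported in the unit ball. For $0<\eps\le1$, let
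\[
\delta=\eps W^{-N-r},\qquad T_z(x)=x+\delta(x)z,\qquad u=\int\chi(z)\,T_z^*v\dd z .
\]
Substituting $y=T_z(x)$ writes $u(x)$ as the integral of $v(y)$ against a smooth kernel supported in $\|y-x\|\le\delta(x)$. We have $|\partial^\alpha\delta|\le C_\alpha\delta$, and $W$ varies by a bounded factor on unit balls. Hence $u$ is smooth, with $\|\partial^\alpha u\|\le C_\alpha\delta^{-|\alpha|}W^N$. For $n>N+m(N+r)+d/2$ it follows that $u\in\H_{K_n}$ and
\[
\|u\|_{K_n}\le C\|W^{-n}u\|_{H^m}\le C\eps^{-m}.
\]

By \eqref{eq:piola}, $\nabla\cdot u=\int\chi(z)\,T_z^*(\nabla\cdot v)\dd z$. This holds first for smooth $v$, and it extends to our $v$ by ordinary mollification, since both sides are integrals against smooth compactly supported kernels. Therefore
\[
\St u(x)=\int\chi(z)\Big[\det DT_z(x)\,(\bar h-s_p\cdot v)(T_zx)+s_p(x)\cdot\adj(DT_z(x))\,v(T_zx)\Big]\dd z .
\]
Now $DT_z=\Id+O(\delta)$, $\|s_p(T_zx)-s_p(x)\|\le C\delta W^r$, and $|h(T_zx)-h(x)|\le C\delta W^q$. Hence
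\[
|\St u-\bar h|\le C\delta\,(W^q+W^{N+r})\le C\eps\quad\text{everywhere}.
\]

Let $\KSD_{K_n}(\Q)\le1$. When $h$ is a small positive multiple of $W^q$, the function $\St u$ is bounded below, so a positive multiple of $-u$ is allowed in \eqref{eq:ksd}. This shows $\Q W^q<\infty$. For general $h$, it follows that $\St u\in L^1(\Q)$ and
\[
|\Q h-\P h|\le C\eps+C\eps^{-m}\,\KSD_{K_n}(\Q).
\]
Optimizing over $\eps\in(0,1]$ gives (c).

\paragraph{(c) implies (a).}
The test class in (c) contains a positive multiple of $W^q$ and of each function in $C_c^1$. So $K_n$ controls $W^q$-convergence. \qed

\section{Proof of Theorem~\ref{thm:modes}: Controlling $\P$-convergence without modes at infinity}\label{sec:proof-modes}

Let $\pi=W^{q+d+1}p$. Since $\|\nabla\log\pi\|\le CW^r$, the function $\pi$ varies by a bounded factor on the ball of radius $W(x)^{-r}$ about $x$. Thus $\pi(x)$ is at most a constant times the integral of $W^{rd}\pi$ over this ball, and so $\pi\in C_0$.

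If $p$ and $W$ are tame, the critical set of $\pi$ is a finite union of connected $C^1$ cells, on each of which $\pi$ is a positive constant. Since $\pi\in C_0$, the critical set is bounded. This proves the last assertion.

Now suppose all local maximizers of $\pi$ lie in a ball $O$ about the origin. For any $x$, the component of $\{\pi>\pi(x)/2\}$ containing $x$ is bounded and open. It therefore contains a local maximizer and meets $O$. Also $\inf_O\pi\ge c\sup\pi$. Hence $x$ is joined to the origin by a path along which $\pi\ge c\,\pi(x)$.

Split each unit lattice cube $z+[0,1]^d$ into congruent closed cubes of side $1/\lceil W(z)^r\rceil$. Cubes within a bounded distance of each other have comparable sides. So there is a fixed dilation factor such that the concentric dilate $\Delta^*$ of each cube $\Delta$ contains all the cubes that touch $\Delta$. The sets $\Delta^*$ have bounded overlap, and $W$ and $p$ vary by a bounded factor on each of them.

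Let $f_\Delta$ be the Lebesgue average of $f$ over $\Delta$, and fix a cube $\Delta_0$ containing the origin. Given $x\in\Delta$, choose distinct cubes $\Delta_0,\dots,\Delta_k=\Delta$ that meet the path from $x$, with consecutive cubes touching. The Poincar\'e inequality on each $\Delta_i^*$ gives
\[
|f_\Delta-f_{\Delta_0}|
\le C\sum_i\int_{\Delta_i^*}W^{r(d-1)}\|\nabla f\|
\le\frac{C}{\pi(x)}\int\pi\,W^{r(d-1)}\|\nabla f\|
=\frac{C}{\pi(x)}\,\P(W^N\|\nabla f\|).
\]
Multiply by $W(x)^qp(x)$ and integrate over $x$. Since $\int W^qp/\pi=\int W^{-d-1}<\infty$, we obtain
\[
\sum_\Delta\int_\Delta W^q|f_\Delta-f_{\Delta_0}|\dd\P\le C\,\P(W^N\|\nabla f\|).
\]
The Poincar\'e inequality on each cube also gives $\sum_\Delta\int_\Delta W^q|f-f_\Delta|\dd\P\le C\,\P(W^q\|\nabla f\|)$. Adding these bounds and using \eqref{eq:center} with $\lambda=f_{\Delta_0}$ proves \eqref{eq:cheeger}. \qed

\section{Proof of Theorem~\ref{thm:local}: Local recipes fail to control $\P$-convergence}\label{sec:proof-local}

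Let $\chi:\R^d\to[0,1]$ be smooth, equal to $1$ on $\|x\|\le1/4$, and supported in $\|x\|<1/2$. For $j\ge1$, let $R_j=4^j$ and let $I_j$ be the closed ball with center $R_je_1$ and radius $R_j/2$. These balls are disjoint. For a set $S$ of positive integers, define
\[
\tp_S(x)=\exp\Big(-\frac{\|x\|^2}{2}\Big[1-\frac{9}{10}\sum_{j\in S}\chi(x/R_j-e_1)\Big]\Big).
\]
By scaling, the exponent has bounded second derivatives, so $\tp_S\in\mathcal G$. Write $\tp_0$, $\tp_j$, and $\tp_\infty$ for the cases where $S$ is empty, equal to $\{j\}$, and everything. Let $k_0$, $k_j$, and $k_\infty$ be the kernels that a given recipe assigns to them.

If a finite measure $\mu$ integrates every function in the RKHS of a kernel $k$, then it has a kernel mean, whose norm satisfies $\|\mu\|_k^2=\iint k\dd\mu\dd\mu$ as an iterated integral \citep[App.~C]{barp24}. Each $\tp_S$ has kernel mean zero for its own kernel, so its restrictions to $I_j$ and to $I_j^c$ have equal norms. Using locality and this observation alternately, we find
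\[
\|\tp_\infty1_{I_j}\|_{k_\infty}
=\|\tp_j1_{I_j}\|_{k_j}
=\|\tp_j1_{I_j^c}\|_{k_j}
=\|\tp_01_{I_j^c}\|_{k_0}
=\|\tp_01_{I_j}\|_{k_0}.
\]
By the Cauchy--Schwarz inequality and the finite variance assumption, the last norm is at most
\[
\Big(\int k_0(x,x)\tp_0(x)\dd x\Big)^{1/2}\Big(\int_{I_j}\tp_0\Big)^{1/2}\le CR_j^{d/2}e^{-R_j^2/16}.
\]
On the unit ball about $R_je_1$ we have $\tp_\infty=e^{-\|x\|^2/20}$, so $\int_{I_j}\tp_\infty\ge c\,e^{-(R_j+1)^2/20}$. Let $\Q_j$ be the normalized restriction of $\tp_\infty$ to $I_j$. Then
\[
\|\Q_j\|_{k_\infty}\le CR_j^{d/2}\exp\Big(\frac{(R_j+1)^2}{20}-\frac{R_j^2}{16}\Big)\to0,
\]
which proves the theorem with $\tp=\tp_\infty$. \qed

\end{document}
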